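# On a proof of the minimax theorem by averaging

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries.

This note gives a short proof of Nikaidô's minimax theorem [1, Theorem 1], which concerns a concave-convex pay-off that is continuous in the maximizing variable, that variable ranging over a compact convex set. We keep from [1] the reduction to finitely many strategies. The plan of building a good strategy as the mean of a long sequence comes from the iterative methods of Robinson [2], Blackwell [3], and Freund and Schapire [4].

The simplification is the inequality (2) below. One weighted average shows that it can be preserved each time the sequence is lengthened, and the theorem follows on dividing by the length. No separation theorem, fixed point, connectedness argument, derivative or induction on the dimension is needed. Earlier proofs are compared with this one in the Notes.

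Linear spaces are over the reals, functions are real valued, and strategy sets are non-empty. We use the inequalities defining concavity and convexity for arbitrary finite convex combinations.

## 2. Minimax theorems.

Let $X$ be a compact convex subset of a topological linear space, and $Y$ a convex subset of a linear space. Consider a pay-off $K$ on $X\times Y$ with these properties:

(I) $K(\cdot,y)$ is continuous for every $y\in Y$.

(II) $K(\cdot,y)$ is concave for every $y\in Y$.

(III) $K(x,\cdot)$ is convex for every $x\in X$.

**THEOREM 1.** *Under these assumptions,*

$$\sup_{x\in X}\inf_{y\in Y}K(x,y)=\inf_{y\in Y}\sup_{x\in X}K(x,y).\tag{1}$$

In [1] the left side is also assumed finite. We do not need this.

**PROOF.** The left side never exceeds the right. So let $c$ be any real number greater than the left side. We must show that the right side is at most $c$.

The open sets $\{x: K(x,y)<c\}$, $y\in Y$, cover $X$. Hence there are $b_1,\dots,b_n\in Y$ such that the concave functions $\varphi_j=K(\cdot,b_j)-c$ satisfy

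$$m:=\min(\varphi_1,\dots,\varphi_n)<0\quad\text{on }X.$$

We claim that *for each $r=0,1,2,\dots$ some sum $h=\varphi_{j_1}+\dots+\varphi_{j_r}$, with repetitions allowed, satisfies*

$$h+nm\le 0\quad\text{on }X.\tag{2}$$

For $r=0$ take $h=0$. Suppose that $h$ satisfies (2) but none of $h+\varphi_1,\dots,h+\varphi_n$ does. Then there are $x_1,\dots,x_n\in X$ with

$$h(x_k)+\varphi_k(x_k)+nm(x_k)>0\qquad(k=1,\dots,n).\tag{3}$$

By (2) and (3), $\varphi_k(x_k)>0$. Put $\alpha_k=d/\varphi_k(x_k)$, with $d>0$ chosen so that $\sum_k\alpha_k=1$, and let $a=\sum_k\alpha_kx_k\in X$. Take $j$ with $m(a)=\varphi_j(a)$. Using in turn the concavity of $\varphi_j$, then $\varphi_j\ge m$, and then $m<0$, we get

$$m(a)\ \ge\ \sum_k\alpha_k\varphi_j(x_k)\ \ge\ d+\sum_{k\ne j}\alpha_km(x_k)\ \ge\ d+\sum_k\alpha_km(x_k).\tag{4}$$

Since $h$ is concave and $nd=\sum_k\alpha_k\varphi_k(x_k)$, it follows from (4) and (3) that

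$$h(a)+nm(a)\ \ge\ \sum_k\alpha_k\bigl[h(x_k)+\varphi_k(x_k)+nm(x_k)\bigr]\ >\ 0.\tag{5}$$

This contradicts (2), and the claim is proved.

The continuous function $-m$ has an upper bound $C$ on the compact set $X$. For $r\ge1$, (III) and (2) show that the point $b=(b_{j_1}+\dots+b_{j_r})/r\in Y$ satisfies

$$K(x,b)\ \le\ c+\frac{h(x)}{r}\ \le\ c+\frac{nC}{r}\qquad\text{for all }x\in X.\tag{6}$$

As $r$ is arbitrary, the right side of (1) is at most $c$. ∎

The companion statement [1, Theorem 2] follows by exchanging the players.

**THEOREM 2.** *Let $X$ be a convex subset of a linear space and $Y$ a compact convex subset of a topological linear space. If $K$ satisfies* (II) *and* (III)*, and $K(x,\cdot)$ is continuous for every $x\in X$, then* (1) *holds.*

**PROOF.** Apply Theorem 1 to the pay-off $(y,x)\mapsto-K(x,y)$ on $Y\times X$. ∎

## 3. Fan's theorem.

The proof of Theorem 1 is complete. Some earlier short proofs also cover the more general theorem of Fan [5], and we add this section to show that the present one does too.

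**THEOREM 3 (Fan).** *Let $X$ be a compact space, $Y$ a set, and $K(\cdot,y)$ upper semicontinuous for every $y\in Y$. Assume that, for every $t\in[0,1]$,*

(II′) *given $x_1,x_2\in X$, some $a\in X$ satisfies $K(a,\cdot)\ge tK(x_1,\cdot)+(1-t)K(x_2,\cdot)$ on $Y$;*

(III′) *given $y_1,y_2\in Y$, some $b\in Y$ satisfies $K(\cdot,b)\le tK(\cdot,y_1)+(1-t)K(\cdot,y_2)$ on $X$.*

*Then* (1) *holds.*

**PROOF.** By repeated application, (II′) and (III′) extend to any finite number of points. The sets $\{x:K(x,y)<c\}$ are still open, so we may choose $c$, $b_j$, $\varphi_j$ and $m$ as before.

In the proof of (2), let $a$ be the point that (II′) provides for the points $x_k$ and weights $\alpha_k$. Then $\varphi_j(a)\ge\sum_k\alpha_k\varphi_j(x_k)$ for every $j$, and by addition the same inequality holds for $h$. Nothing else about $a$ was used in (4) and (5), so the claim remains true.

Dividing (2) by $r\ge 1$, we obtain probability vectors $\beta^{(r)}\in\mathbb R^n$ with

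$$\sum_j\beta^{(r)}_j\varphi_j(x)\le-\frac{n\,m(x)}{r}\qquad\text{for all }x\in X.$$

A subsequence converges to a probability vector $\beta$. Passing to the limit at each fixed $x$ gives $\sum_j\beta_j\varphi_j\le0$ on $X$. By (III′), some $b\in Y$ satisfies $K(\cdot,b)\le\sum_j\beta_jK(\cdot,b_j)\le c$. Thus the right side of (1) is again at most $c$. ∎

## Notes and References

All three theorems are known, and only the proof is offered as new. Once the finite subcover is chosen, the task is to find suitable weights for $b_1,\dots,b_n$. The short proofs known to me do this in four ways.

*Separation.* Nikaidô [1], who credits Georgescu-Roegen and Bohnenblust, Karlin and Shapley, reads the weights from a separating hyperplane. The brief proof of Borwein and Zhuang [6] also rests on separation. Alternatively one may quote the theorem on convex inequalities in [7]. In each case the quoted theorem does the main work. Here (3)–(5) replace both its proof and the verification of its hypotheses.

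*Reduction to two functions.* The proofs of Kneser [8], Fan [5], Joó [9] and Komiya [10] first treat two functions, by a critical ratio or by connectedness. They then make an induction on the number of functions, cutting down the strategy set as they go. Our argument treats all $n$ functions at once and never changes $X$. Komiya's proof also covers Sion's theorem for quasi-concave-convex pay-offs, which we do not claim.

*Least squares.* One can minimize $\sum_j\min(\varphi_j,0)^2$ over $X$ and obtain the weights from the first variation. This is the nearest-point argument of von Neumann and Morgenstern [11]; related quadratic functionals are used by Nikaidô [12] and Calder [13]. Written economically, it is about as long as our proof. It requires a quadratic auxiliary function, a point where the minimum is attained, and a differentiation at that point. The proof of (2) requires only the addition of finitely many inequalities with explicit positive multipliers.

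*Iteration.* The methods of [2], [3] and [4] are the closest in spirit. Robinson's convergence proof is an induction on the size of the matrix. The other two control a quadratic or exponential potential and must estimate an error that accumulates from step to step. In (2) no error accumulates, which is why (6) is of order $1/r$ for fixed $b_1,\dots,b_n$. We make no claim of computational efficiency, since choosing the next index means testing an inequality on all of $X$.

The elementary proofs of Loomis [14] and Voorneveld [15] concern finite matrix games, and a further argument is needed to pass from them to Theorem 1.

Weighting by the reciprocals of the diagonal entries $\varphi_k(x_k)$ is a device familiar from diagonally dominant matrices. I know of no earlier source for the invariant (2) or for its proof by (3)–(5).

[1] H. Nikaidô, On a minimax theorem and its applications to functional analysis, J. Math. Soc. Japan, 5 (1953).

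[2] J. Robinson, An iterative method of solving a game, Ann. of Math., 54 (1951).

[3] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math., 6 (1956).

[4] Y. Freund and R. E. Schapire, Adaptive game playing using multiplicative weights, Games Econom. Behav., 29 (1999).

[5] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. U.S.A., 39 (1953).

[6] J. M. Borwein and D. Zhuang, On Fan's minimax theorem, Math. Programming, 34 (1986).

[7] K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc., 8 (1957).

[8] H. Kneser, Sur un théorème fondamental de la théorie des jeux, C. R. Acad. Sci. Paris, 234 (1952).

[9] I. Joó, A simple proof for von Neumann's minimax theorem, Acta Sci. Math. (Szeged), 42 (1980).

[10] H. Komiya, Elementary proof for Sion's minimax theorem, Kodai Math. J., 11 (1988).

[11] J. von Neumann and O. Morgenstern, Theory of Games and Economic Behavior, Princeton Univ. Press (1944).

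[12] H. Nikaidô, On a method of proof for the minimax theorem, Proc. Amer. Math. Soc., 10 (1959).

[13] J. Calder, An elementary proof of a minimax theorem, arXiv:2511.19416 (2025).

[14] L. H. Loomis, On a theorem of von Neumann, Proc. Nat. Acad. Sci. U.S.A., 32 (1946).

[15] M. Voorneveld, Von Neumann's minimax theorem through Fourier-Motzkin elimination, arXiv:2408.11504 (2024).
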